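# A Short Correctness Proof for Inferring Context-Free Grammars from Structural Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakakibara's algorithm infers a context-free grammar without empty productions from positive and negative examples of its *skeletons* and from membership queries on skeletons. His theorem says that the conjectures converge to a structurally equivalent invertible grammar, possibly with several start symbols, which has the fewest nonterminals among such grammars. We give a short, self-contained proof for the unchanged algorithm. The central step is that every counter-example after the first forces a new experiment, and it follows from one inclusion between sets of productions. The proof uses no tree automata, no homomorphism or isomorphism of conjectures, and no decomposition of counter-examples. We also recover the polynomial time bound, for a fixed alphabet and fixed ranks and with trees stored with shared subtrees.

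## 1. Introduction

This paper concerns the inference of a context-free grammar together with the structure that it gives to sentences. Consider the grammars

X → v, X → X−v  (the grammar G₁),

X → v, X → v−X  (the grammar G₂).

They generate the same language, but only G₁ groups v−v−v as subtraction requires. The difference remains visible when the nonterminals are erased from the derivation trees. The resulting trees are called *skeletons* [7], and a learner that receives them has to restore the erased labels.

Sakakibara [11, Theorem 6.4] proved that an extension of Angluin's algorithm [1] does this in the limit, given examples and membership queries. His algorithm tests each skeleton in finitely many contexts, called *experiments*, and uses the outcome, called its *row*, as a nonterminal. The difficulty is to show that counter-examples cannot occur forever. For this purpose, [11] translates grammars into tree automata and proves that each conjecture agrees with every recorded test. It then proves that any automaton which agrees with those tests, and is no larger, is isomorphic to the conjecture.

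We replace these steps by comparing two labelings of a counter-example. The current conjecture labels it in some way, and the rows of its subtrees also label it. If no experiment were added, both labelings would be derivation trees of the next conjecture. That grammar labels a skeleton in only one way, so the two labelings would coincide. But a row records whether the skeleton belongs to the target, so the current conjecture would have been right.

This argument is Proposition 4.2. Counting rows then gives the whole theorem: convergence, structural equivalence, and minimality among invertible grammars. No result from the literature is used in the proof. Section 8 compares it with the other proofs known to us and credits the ideas it shares with them.

## 2. Basic definitions

As in [11], we fix a finite nonempty alphabet Σ of terminals and a finite nonempty set K of positive integers, the *ranks*.

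**Definition** A *skeleton* is a finite tree σ(u₁,…,uₖ), where k ∈ K and each uᵢ is a terminal or a skeleton. An *experiment* is either the new symbol ◇, or a skeleton with exactly one leaf replaced by ◇. We write e#t for the result of putting t in place of ◇ in the experiment e. For experiments e and c, we have (e#c)#t = e#(c#t).

**Definition** A *grammar* consists of a finite set N of nonterminals disjoint from Σ, a subset of N called the *start symbols*, and a set of productions A → x₁⋯xₖ with A ∈ N, k ∈ K and xᵢ ∈ N∪Σ. It is *complete* if every string over N∪Σ with length in K is the right side of at least one production. It is *invertible* if every such string is the right side of at most one production.

These grammars are the wide-sense context-free grammars of [11]. Since ranks are positive, there are no empty productions.

## 3. Skeletons and context-free grammars

**Definition** A *labeling* of a skeleton t in a grammar H assigns nonterminals to the interior nodes of t so that each interior node, with its children in order, forms a production of H. We put

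H(t) = the set of root labels of the labelings of t in H.

We say that H *generates* t if H(t) contains a start symbol. The set of skeletons generated by H is denoted Skel(H). Grammars H and H′ are *structurally equivalent* if Skel(H) = Skel(H′).

A labeling is just a derivation tree of shape t. The language L(H) consists of the strings of leaves of the members of Skel(H), so structurally equivalent grammars have the same language.

**Lemma 3.1** *Let H be a grammar and let s, t be skeletons.*

*(a) If H is complete, then H(t) ≠ ∅. If H is invertible, then H(t) has at most one element.*

*(b) If H(s) = H(t), then for every experiment e, H generates e#s iff it generates e#t.*

(Proof) (a) Label t from the leaves upward. At each node, completeness leaves at least one choice and invertibility leaves at most one.

(b) In a labeling of e#s, replace the part on s by a labeling of t with the same root label. The result is a labeling of e#t, and the label at the top is unchanged. The converse is symmetric. □

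## 4. Characterization matrix

From now on G_U is the unknown grammar and U = Skel(G_U). A grammar is *right on* a skeleton t if it generates t exactly when t ∈ U. Otherwise t is a *counter-example* to it.

**Definition** A *characterization matrix* is a pair (S, E), where E is a finite set of experiments containing ◇, and S is a finite set of skeletons such that the children of each member of S lie in S∪Σ. Put

S⁺ = {σ(u₁,…,uₖ) : k ∈ K, u₁,…,uₖ ∈ S∪Σ},

so that S ⊆ S⁺. The *row* of a skeleton t is

row(t) = {e ∈ E : e#t ∈ U}.

For a terminal a we put row(a) = a, which is distinct from the row of every skeleton.

Note that rows depend on E but not on S, and that t ∈ U iff ◇ ∈ row(t).

**Definition** The matrix is *closed* if each member of S⁺ has the row of some member of S. It is *consistent* if, whenever s, s′ ∈ S have the same row, row(c#s) = row(c#s′) for every experiment c = σ(u₁,…,◇,…,uₖ) whose other children lie in S∪Σ.

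**Definition** Let (S, E) be closed and consistent. The *constructed grammar* G(S, E) has the rows of the members of S as nonterminals, and those which contain ◇ as start symbols. Its productions are

row(σ(u₁,…,uₖ)) → row(u₁)⋯row(uₖ)  for σ(u₁,…,uₖ) ∈ S⁺.

The left sides are nonterminals because the matrix is closed.

**Lemma 4.1** *Let (S, E) be closed and consistent. Then G = G(S, E) is complete and invertible, and G(s) = {row(s)} for every s ∈ S.*

(Proof) Every terminal or nonterminal is row(u) for some u ∈ S∪Σ, so G is complete.

Suppose that σ(u₁,…,uₖ) and σ(v₁,…,vₖ) in S⁺ give the same right side. For each i, either uᵢ and vᵢ are the same terminal, or they are members of S with the same row. By consistency, changing the uᵢ into the vᵢ one at a time preserves the row of the whole skeleton. So the left sides agree, and G is invertible.

For s ∈ S, give each interior node of s the row of the subtree rooted there. These subtrees lie in S, so this is a labeling in G by the definition of the productions. By Lemma 3.1(a), G(s) = {row(s)}. □

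**Proposition 4.2** *Let (S, E) and (S′, E) be closed and consistent, with S ⊆ S′. Then G(S, E) is right on every t ∈ S′.*

(Proof) Put G = G(S, E) and G′ = G(S′, E). Since E is the same, every production of G is a production of G′. Hence, by Lemmas 3.1(a) and 4.1,

**∅ ≠ G(t) ⊆ G′(t) = {row(t)}.**

So G generates t iff ◇ ∈ row(t), that is, iff t ∈ U. □

## 5. The inference algorithm

The following is algorithm 1 of [11], including the removal of unreachable nonterminals that is added there before Theorem 6.4. All choices in it may be made arbitrarily.

**Definition** A *repair* of (S, E) is one of the following operations.

1) If the matrix is not consistent, choose s, s′ and c which violate consistency, and choose e ∈ E lying in exactly one of row(c#s) and row(c#s′). Add e#c to E.

2) If the matrix is not closed, add to S a member of S⁺ whose row is not the row of any member of S.

**Definition** The *reduction* of a grammar is obtained by deleting each nonterminal that occurs in no string derivable from a start symbol, together with all productions that mention it.

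**(Algorithm 1)**

Input: An oracle EX() which presents skeletons, each marked as in U or not in U, and which eventually presents every skeleton. An oracle MEMBER(t) which tells whether t ∈ U.

Output: A sequence of grammars.

Procedure:

```
S := ∅;  E := {◇};  G := the empty grammar;  Examples := ∅;
do forever
   add EX() to Examples;
   while Examples contains a counter-example t to G
      add to S every subtree of t that is a skeleton, including t;
      repeat
         if (S, E) is not consistent then make repair 1;
         if (S, E) is not closed then make repair 2;
      until (S, E) is closed and consistent;
      G := G(S, E);
   end;
   output the reduction of G;
end.
```

After each change of S or E, the rows of S⁺ are brought up to date using MEMBER. Each change keeps the children of members of S inside S∪Σ, so (S, E) is always a characterization matrix. We call one execution of the body of the while loop a *pass*.

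In [11], examples are tested by the automaton whose transitions are the productions of G read from right to left. Its run on t is the labeling of t in G, so the test is the same. Single terminals may also appear there as negative examples. No conjecture accepts them, so they have no effect.

## 6. Correctness and complexity

Call skeletons s and t *indistinguishable* if, for every experiment e, we have e#s ∈ U iff e#t ∈ U. Let n be the number of classes of this equivalence relation. By Lemma 3.1(b), the class of t is determined by the set G_U(t) of nonterminals, so n is finite.

**Lemma 6.1** *A run of Algorithm 1 contains at most n−1 repairs and at most n passes, and every pass terminates.*

(Proof) Let r be the number of distinct rows of members of S. Indistinguishable skeletons have equal rows, so r ≤ n. Enlarging S or E never decreases r. Every repair increases r, since repair 1 separates s from s′ and repair 2 adds a new row. As r ≥ 1 before the first repair, there are at most n−1 repairs. In particular every pass terminates.

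A pass other than the first starts from a closed, consistent matrix (S, E) and a counter-example t to G(S, E). It ends with a closed, consistent matrix (S′, E′) such that S ⊆ S′ and t ∈ S′. By Proposition 4.2, E′ ≠ E. So every pass after the first contains a repair, and there are at most n passes. □

**Theorem 6.2** (Sakakibara [11, Theorem 6.4]) *Let G_U be a grammar over Σ whose right sides have lengths in K. Given EX and MEMBER for G_U, Algorithm 1 identifies in the limit a grammar G\*, in the sense that it outputs infinitely many grammars and all but finitely many of them are G\*. Moreover,*

*(a) G\* is invertible and structurally equivalent to G_U, and L(G\*) = L(G_U);*

*(b) no invertible grammar structurally equivalent to G_U has fewer nonterminals than G\*.*

(Proof) By Lemma 6.1, the algorithm reads every example, and G eventually takes a final value. Every skeleton is eventually in Examples and causes no further pass, so the final G satisfies Skel(G) = U. Let G\* be its reduction. If no pass ever occurs, then G\* is empty and both claims are immediate. Otherwise G = G(S, E) for the final matrix.

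(a) G is invertible by Lemma 4.1, and hence so is G\*. A labeling with a start symbol at the root uses no deleted nonterminal, so Skel(G\*) = U.

(b) Let H be invertible with Skel(H) = U. For each nonterminal A of G\*, choose s_A ∈ S with row(s_A) = A. Since A was not deleted, G has a partial derivation tree with a start symbol at the root and A at a leaf. By Lemma 4.1, we can expand that leaf to a labeling of s_A, and every other nonterminal leaf to a labeling of some member of S. Thus s_A is a subtree of a member of U.

That member has a labeling in H, so H(s_A) ≠ ∅. By Lemma 3.1(a), H(s_A) consists of a single nonterminal. If H(s_A) = H(s_B), then s_A and s_B have the same row by Lemma 3.1(b), so A = B. Hence H has at least as many nonterminals as G\*. □

Part (b) is the sense in which "minimum nonterminal" in [11] has to be read. For example, the grammar Z → AB, A → a | b, B → b | c with start symbol Z has three nonterminals. The skeletons σ(a), σ(b), σ(c) and σ(σ(a),σ(b)) all occur in skeletons that it generates, and they are pairwise distinguishable. By the argument just given, a structurally equivalent invertible grammar needs four nonterminals.

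We turn to the complexity bounds which follow the theorem in [11]. They are stated there in terms of the number of states of the minimum deterministic tree automaton for U. Our n is at most that number, because skeletons which reach the same state are indistinguishable. Let d = max K, and let m be the largest size of a counter-example used so far.

By Lemma 6.1, |E| ≤ n and |S| ≤ mn+n. One query for each pair in S⁺×E suffices, so the number of membership queries is at most

n·|K|·(mn+n+|Σ|)ᵈ,

which is O(mᵈnᵈ⁺¹) for fixed Σ and K.

The analysis in [11] counts matrix entries and does not charge for writing out the queried trees. We account for them by sharing subtrees. Each member of S⁺ is stored as one node with pointers into S∪Σ. Each experiment is stored as a path of at most n−1 interior nodes with such pointers, since repair 1 lengthens an existing path by one. A query is then passed to MEMBER as a graph with at most |S|+|Σ|+n nodes.

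Testing closedness and consistency, finding a repair, and constructing and reducing G all take time polynomial in the size of the matrix. The passes together perform O(n) such operations. Therefore, *for fixed Σ and K, and with shared subtrees, all passes together take time polynomial in m and n.*

An example is tested by labeling it from the leaves upward. Between two calls of EX, each stored example is tested at most n+1 times. So under the same conventions, *the time between two calls of EX is polynomial in n, the number of examples read, and their largest size.*

## 7. An example

Let Σ = {a, b} and K = {2}. Let G_U have the start symbol Z and the productions

Z → ab,  Z → aY,  Y → Zb.

Its language is {aⁱbⁱ : i ≥ 1}. Put z = σ(a,b), y = σ(z,b), t = σ(a,y) and x = σ(a,a). While E = {◇}, write 1 for the row {◇} and 0 for the empty row.

Suppose that the first example is z ∈ U, and that repair 2 adds x. The first conjecture has the production 1 → ab, and it has left side 0 for each of the other fifteen right sides.

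Suppose that the next example is t ∈ U. The two labelings in the proof of Proposition 4.2 are as follows.

| node of t | z | y | t |
|---|---|---|---|
| label given by the conjecture | 1 | 0 | 0 |
| row | 1 | 0 | 1 |

If E stayed the same, the next conjecture would contain both 0 → a0 and 1 → a0, which invertibility forbids. Indeed, x and y have the same row while σ(a,x) and σ(a,y) do not, and repair 1 adds e = σ(a,◇).

The rows are now Z = {◇}, Y = {e} and D = ∅. The second conjecture has the three productions of G_U, and it has left side D for every other right side. Its reduction is G_U.

## 8. Discussions

The theorem and the algorithm are Sakakibara's [11]; a version with equivalence queries appears in [12]. Identification in the limit is due to Gold [5]. Closed, consistent tables and the counting of rows are due to Angluin [1]. The sets H(t) are those of the subset constructions of McNaughton [9] and of Thatcher and Wright [13]. Lemma 3.1(b) is the familiar replacement lemma, and the lower bound in Theorem 6.2(b) is a Myhill–Nerode argument. The idea that a conjectured grammar grows with the sample while the contexts stay fixed is standard in distributional learning; see Clark, Eyraud and Habrard [2]. Our contribution is only the shorter route through these ideas.

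The proof in [11] follows Angluin's. It rests on determinization, two translations between grammars and automata (Propositions 3.6 and 3.7 there), agreement of the conjecture with the whole matrix (Proposition 4.2 there), and an isomorphism theorem (Proposition 4.3 there). The agreement proof is an induction on experiments, and it needs a prefix-closure invariant for E. Angluin's result on closed, consistent tables is still the core of the recent formal verification for words by Mascherbauer and Aichernig [8]. None of these steps is needed above. In particular, the correctness proof uses nothing about the form of E except that ◇ ∈ E.

The closest argument we know is that of van Heerdt, Kappé, Rot, Sammartino and Silva [6], who also avoid Angluin's isomorphism theorem in proving progress. Their Theorem 4.8 is a categorical counterpart of our Proposition 4.2, and the statement should be credited to them. They construct a map between the two hypothesis automata, verify that it respects initial states, outputs and transitions, and transport runs along it. They obtain minimality from a further homomorphism to the minimal target automaton. Their setting is much more general than ours. To reach Theorem 6.2 from it, one must still determinize the target, translate between automata and grammars, and treat the dead state. When conjectures are taken as sets of productions, the first homomorphism becomes an inclusion that holds by definition. Lemma 3.1 then serves for both finiteness and minimality, since it applies to grammars that need not be complete or invertible.

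Other short proofs are obtained by changing the algorithm. Rivest and Schapire [10] do this for words (see Worrell's exposition [14]), and Drewes and Högberg [4] do it for trees (see the survey [3]). Their learners replace parts of a counter-example by stored representatives until they locate a faulty or missing transition, and their proofs analyze that search. These learners have better query bounds, but they are different from the learner of Theorem 6.2. Proposition 4.2 requires no such search, because it never needs to know where the conjecture goes wrong.

We have not treated algorithm 2 of [11], for which that report states no correctness theorem.

## References

[1] Angluin, D., Learning regular sets from queries and counterexamples, *Information and Computation 75* (1987), 87–106.

[2] Clark, A., Eyraud, R., Habrard, A., Using contextual representations to efficiently learn context-free languages, *J. Machine Learning Research 11* (2010), 2707–2744.

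[3] Drewes, F., MAT learners for recognizable tree languages and tree series, *Acta Cybernetica 19* (2009), 249–274.

[4] Drewes, F., Högberg, J., Query learning of regular tree languages: how to avoid dead states, *Theory of Computing Systems 40* (2007), 163–185.

[5] Gold, E.M., Language identification in the limit, *Information and Control 10* (1967), 447–474.

[6] van Heerdt, G., Kappé, T., Rot, J., Sammartino, M., Silva, A., A categorical framework for learning generalised tree automata, arXiv:2001.05786v1, 2020.

[7] Levy, L.S., Joshi, A.K., Skeletal structural descriptions, *Information and Control 39* (1978), 192–211.

[8] Mascherbauer, D., Aichernig, B.K., A verified implementation of the L\*-algorithm in Lean, arXiv:2611.36474, 2026.

[9] McNaughton, R., Parenthesis grammars, *J. ACM 14* (1967), 490–500.

[10] Rivest, R.L., Schapire, R.E., Inference of finite automata using homing sequences, *Information and Computation 103* (1993), 299–347.

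[11] Sakakibara, Y., Inferring parsers of context-free languages from structural examples, *ICOT Technical Report TR-330*, 1987.

[12] Sakakibara, Y., Learning context-free grammars from structural data in polynomial time, *Theor. Comput. Sci. 76* (1990), 223–242.

[13] Thatcher, J.W., Wright, J.B., Generalized finite automata theory with an application to a decision problem of second-order logic, *Math. Systems Theory 2* (1968), 57–81.

[14] Worrell, J., Exactly learning regular languages with membership and equivalence queries, lecture notes, University of Oxford, 2017.
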